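\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ul}{\underline}
\newcommand{\eps}{\varepsilon}
\renewcommand{\refname}{Bibliography}

\begin{document}

\begin{center}
{\large\bf Cross Entropy Approximation by Low Rank Plus Noise\\[2pt]
Covariance Matrices: A Proof by One Identity}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent\textit{Abstract:} We give a short proof of Liou and Musicus's solution to a Gaussian cross entropy fitting problem. A positive definite $N\times N$ covariance is approximated by an arbitrary signal covariance of rank at most $P<N$, plus an unknown positive multiple of a known positive definite noise covariance. Reversing the order of two triangular factors expresses the cross entropy, in either direction, as its minimum plus two nonnegative terms. This identity yields the optimal value and all optimal covariances, for real or complex data. It also corrects the uniqueness condition in one degenerate case.

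\vspace{9pt}
\noindent\textit{Key words and phrases:} Cholesky Factor, Generalized Eigenvectors, Low Rank Plus Noise Model, Minimum Cross Entropy, Principal Components
\end{quotation}

\section*{1. Introduction}

Eigenvector methods in array processing split an observed covariance into a low rank signal part and a noise part. Liou and Musicus~\cite{LM} found the best such split under both the cross entropy (CE) and the reverse cross entropy (RCE) criteria. One keeps the largest generalized eigenvalues, and replaces the others by their harmonic mean for CE or their arithmetic mean for RCE. The RCE answer is the classical maximum likelihood estimate~\cite{And,WK,TB}. The usual derivations either find and compare all stationary points~\cite{LM,TB}, or invoke a trace inequality of von Neumann type together with its equality case~\cite{Mir,The}. Related work treats low rank updates of a fixed covariance under a wider class of losses~\cite{Spa}, and reports a short elementary proof for maximum likelihood with a known or bounded noise floor~\cite{SPC}.

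In this paper we derive both solutions from one identity, obtained by replacing $LL^H$ with $L^HL$ for a triangular factor $L$. The ingredients are old. Triangular loading matrices are standard in factor analysis~\cite{AR}. The replacement is one step of Rutishauser's Cholesky LR iteration, whose effect on diagonal entries is familiar from the convergence theory of that method~\cite{Rut,Wil}. Our handling of the noise level is an instance of the Pythagorean relation for cross entropy~\cite{Csi}. The contribution is the observation, which we have not seen elsewhere, that a single LR step solves the whole fitting problem. Section 2 sets up the criteria, section 3 states the result and compares the proofs, and the two appendices contain the complete derivation.

\section*{2. Problem Statement}

Let $p$ and $q_\theta$ be $N$-dimensional Gaussian densities, both real or both circular complex, with a common mean and positive definite covariances $R$ and $R_\theta$. We write $M^H$ for the conjugate transpose of a matrix and $|M|$ for its determinant. For positive definite $A$ and $X$, put
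\begin{equation}
D(A,X)=\tr(AX)-N-\log|AX| .
\end{equation}
The cross entropy $H(p_1,p_2)=\int p_1\log(p_1/p_2)$ gives two quantities to be minimized over $\theta$:
\begin{equation}\label{crit}
\begin{aligned}
\text{CE:}&\quad H(q_\theta,p)=\xi\,D(R^{-1},R_\theta),\\
\text{RCE:}&\quad H(p,q_\theta)=\xi\,D(R,R_\theta^{-1}).
\end{aligned}
\end{equation}
The constant $\xi$ is $1/2$ for real data and $1$ for complex data.

If $\mu_1,\dots,\mu_N>0$ are the eigenvalues of $A^{1/2}XA^{1/2}$, then $D(A,X)=\sum_i(\mu_i-1-\log\mu_i)$. Since $\log\mu\le\mu-1$, with equality only at $\mu=1$,
\begin{equation}\label{gibbs}
D(A,X)\ge0,\qquad\text{with equality if and only if }X=A^{-1}.
\end{equation}
Besides (\ref{gibbs}), we will use only the spectral theorem, the QR factorization (every square matrix is a unitary matrix times an upper triangular one), and the fact that $LL^H$ and $L^HL$ have the same eigenvalues when $L$ is square. For real data, all matrices and vectors below are real.

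\section*{3. Application to Array Beamforming}

Consider an uncalibrated array of $N$ sensors receiving $P$ sources, where $1\le P<N$. The model of~\cite{LM} is
\begin{equation}\label{model}
R_\theta=U\Lambda U^H+\sigma^2W ,
\end{equation}
with $W$ known and positive definite. The unknowns are an unconstrained $N\times P$ matrix $U$, a positive diagonal matrix $\Lambda$, and $\sigma^2>0$. (Taking $\sigma=0$ makes the model singular and both cross entropies infinite.) Thus $U\Lambda U^H$ may be any positive semidefinite matrix of rank at most $P$. Liou and Musicus fit this model as follows.

\bigskip
\noindent\textbf{CE AND RCE FITTING ALGORITHMS}
\begin{enumerate}
\item Choose $\lambda_1\ge\dots\ge\lambda_N>0$ and $\ul u_1,\dots,\ul u_N$ satisfying
\begin{equation}\label{eig}
RW^{-1}\ul u_i=\lambda_i\ul u_i,\qquad \ul u_i^HW^{-1}\ul u_j=\delta_{ij}.
\end{equation}
\item Estimate the noise level by
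\begin{equation}\label{noise}
\text{CE: }\ \frac1{\hat\sigma^2}=\frac1{N-P}\sum_{i>P}\frac1{\lambda_i},
\qquad
\text{RCE: }\ \hat\sigma^2=\frac1{N-P}\sum_{i>P}\lambda_i,
\end{equation}
and the covariance by
\begin{equation}\label{sol}
\hat R=\sum_{i\le P}(\lambda_i-\hat\sigma^2)\,\ul u_i\ul u_i^H+\hat\sigma^2W .
\end{equation}
\item Report the cross entropy
\begin{equation}\label{val}
\text{CE: }\ \xi\sum_{i>P}\log\frac{\lambda_i}{\hat\sigma^2},
\qquad
\text{RCE: }\ \xi\sum_{i>P}\log\frac{\hat\sigma^2}{\lambda_i}.
\end{equation}
\end{enumerate}

Condition (\ref{eig}) says that the vectors $W^{-1/2}\ul u_i$ form an orthonormal eigenbasis of $W^{-1/2}RW^{-1/2}$. So step 1 can always be carried out, and it determines the $\lambda_i$. The matrix $\hat R$ has the form (\ref{model}) because $\hat\sigma^2\le\lambda_{P+1}\le\lambda_P$.

\medskip
\noindent\textbf{Theorem.} {\it Let $R$ and $W$ be positive definite, and let $1\le P<N$. For each of the two criteria {\rm(\ref{crit})} and the model {\rm(\ref{model})}:
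\begin{enumerate}
\item[(a)] The minimum is {\rm(\ref{val})}, and it is attained by $\hat R$ for every choice of vectors in step 1.
\item[(b)] Every minimizer has $\sigma^2=\hat\sigma^2$, and has $R_\theta=\hat R$ for some choice of vectors in step 1.
\item[(c)] The optimal covariance is unique if and only if $\lambda_P>\lambda_{P+1}$ or $\lambda_P=\lambda_N$.
\end{enumerate}}

Appendix A proves (a), and Appendix B reads off (b) and (c) from the same identity.

The uniqueness condition in~\cite{LM} omits the alternative $\lambda_P=\lambda_N$. It is needed when $U$ is unconstrained: if $R=W$, all the $\lambda_i$ coincide, yet $R$ is the only optimal covariance. One could instead require $U$ to have rank $P$, which by continuity leaves the infimum unchanged. The signal term in (\ref{sol}) has rank $P$ exactly when $\lambda_P>\lambda_N$. The restricted problem therefore has the same minimizers in that case, and none otherwise. Under this reading, there is exactly one optimal covariance if and only if $\lambda_P>\lambda_{P+1}$, in agreement with~\cite{LM}.

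The other formulas for the optimum in~\cite{LM} follow directly. By (\ref{noise}), the value (\ref{val}) is $\xi(N-P)\log(\bar a/g)$, where $\bar a$ and $g$ are the arithmetic and geometric means over $i>P$ of $1/\lambda_i$ for CE, or of $\lambda_i$ for RCE. Also, $\hat RW^{-1}\ul u_i=\lambda_i\ul u_i$ for $i\le P$. Hence $\hat R^{-1}\ul u_i=R^{-1}\ul u_i$ for these $i$, which is the relation used there to compare beamformers.

It is worth noting which steps of the usual proofs have disappeared. The derivation in~\cite{LM} solves the stationarity equations with the matrix inversion lemma, selects the eigenvalues by an exchange argument, and then compares different ranks. It takes the existence of a minimizer for granted and only sketches uniqueness. The trace inequality route is brief once the inequality is granted, but that inequality is itself the optimization over eigenvectors. Written out in full, this route needs a proof of the inequality (commonly through doubly stochastic matrices~\cite{Mir}), an analysis of its equality case with repeated eigenvalues, and a minimization over the model eigenvalues.

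The proof below needs none of these steps, because it never has to align an arbitrary model with the eigenvectors of $R$. Reversing the factors merely moves the signal into the leading $P\times P$ block, and changes the criterion by an explicit sum of squares. Inequality (\ref{gibbs}) then takes care of that whole block and the noise level at once.

\section*{4. Conclusion}

For positive definite data and noise covariances, the CE and RCE fits of the low rank plus noise model both follow from identity (\ref{main}) below. Its constant term is the optimal cross entropy, and the vanishing of its other two terms describes the optimal covariances. The two criteria differ in the argument only by a sign.

\section*{A\quad Derivation of the CE and RCE Algorithms}

Fix any choice of vectors in step 1, and let $T=[\ul u_1\ \cdots\ \ul u_N]$. Then (\ref{eig}) reads
\[
W=TT^H,\qquad R=T\diag(\lambda_1,\dots,\lambda_N)T^H .
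\]
Replace each covariance $M$ by $T^{-1}MT^{-H}$ and each vector $\ul u$ by $T^{-1}\ul u$. This changes $R^{-1}R_\theta$ only by a similarity, so it preserves both criteria. It also preserves the form of (\ref{model}), (\ref{eig}) and (\ref{sol}). We may therefore assume
\[
W=I,\qquad R=\diag(\lambda_1,\dots,\lambda_N),\qquad
\hat R=\diag(\lambda_1,\dots,\lambda_P,\hat\sigma^2,\dots,\hat\sigma^2).
\]

Let $\eps=1$ for CE and $\eps=-1$ for RCE, and put
\[
A=R^{-\eps}=\diag(a_1,\dots,a_N),\qquad \hat A=\hat R^{-\eps},\qquad
X=R_\theta^{\,\eps},\qquad t=(\sigma^2)^{\eps}.
\]
In both cases the criterion is $\xi D(A,X)$, and $\eps a_1\le\dots\le\eps a_N$. By (\ref{noise}), $\hat A$ is obtained from $A$ by replacing the last $N-P$ diagonal entries with their average.

All eigenvalues of $R_\theta$ are at least $\sigma^2$, and at most $P$ of them are larger. Hence $\eps(X-tI)$ is positive semidefinite of rank at most $P$, and equals $ZZ^H$ for some $N\times P$ matrix $Z$. The QR factorization of the first $P$ columns of $Z^H$ gives a unitary $Q$ such that $ZQ$ vanishes above its diagonal. Append $N-P$ zero columns to $ZQ$ to get a square lower triangular matrix $L$ with $LL^H=ZZ^H$. Now define $Y$ by reversing the factors:
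\begin{equation}\label{swap}
X=tI+\eps LL^H,\qquad Y=tI+\eps L^HL .
\end{equation}
We make three observations.
\begin{enumerate}
\item $Y$ has the same eigenvalues as $X$. So $Y$ is positive definite and $|Y|=|X|$.
\item The last $N-P$ diagonal entries of $Y$ all equal $t$. So $\tr(AY)=\tr(\hat AY)$.
\item The diagonal entries of $LL^H$ and $L^HL$ are the squared lengths of the rows and the columns of $L$, respectively. Since $L_{ij}=0$ for $i<j$, and $\eps(a_i-a_j)\ge0$ for $i\ge j$,
\[
\tr(AX)-\tr(AY)=\sum_{i,j}\eps(a_i-a_j)\,|L_{ij}|^2=\sum_{i,j}|a_i-a_j|\,|L_{ij}|^2 .
\]
\end{enumerate}
Substituting these into $D(A,X)=\tr(AX)-N-\log|A|-\log|X|$ gives
\begin{equation}\label{main}
\boxed{\;D(A,X)=\log\frac{|\hat A|}{|A|}+D(\hat A,Y)+\sum_{i,j}|a_i-a_j|\,|L_{ij}|^2\;}
\end{equation}
By (\ref{gibbs}), every model therefore satisfies
\[
D(A,X)\ \ge\ \log\frac{|\hat A|}{|A|}=\eps\sum_{i>P}\log\frac{\lambda_i}{\hat\sigma^2}.
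\]
The model $R_\theta=\hat R$ attains this bound, since then $X=\hat A^{-1}$ and $\tr(A\hat A^{-1})=N$. This proves (a).

\section*{B\quad Derivation of the Uniqueness Condition}

We keep the notation of Appendix A, and write $\ul l_j$ for column $j$ of $L$. At a minimizer, the last two terms of (\ref{main}) vanish.

The vanishing of the sum says that $L_{ij}=0$ whenever $\lambda_i\ne\lambda_j$. In other words, $R\,\ul l_j=\lambda_j\ul l_j$. The vanishing of $D(\hat A,Y)$ says, by (\ref{gibbs}), that
\[
tI+\eps L^HL=\hat R^{\,\eps}.
\]
The last diagonal entry of this equation gives $\sigma^2=\hat\sigma^2$. Its leading $P\times P$ block shows that $\ul l_1,\dots,\ul l_P$ are orthogonal, with $\eps\|\ul l_j\|^2=\lambda_j^\eps-t$.

Put $\ul v_j=\ul l_j/\|\ul l_j\|$ for each nonzero column. Complete these vectors, within each eigenspace of $R$, to an orthonormal basis with $R\,\ul v_j=\lambda_j\ul v_j$ for all $j$. This basis is an allowed choice in step 1, and (\ref{swap}) becomes
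\[
X=tI+\sum_{j\le P}(\lambda_j^\eps-t)\,\ul v_j\ul v_j^H .
\]
So $R_\theta=X^\eps$ has eigenvalue $\lambda_j$ on $\ul v_j$ for $j\le P$, and eigenvalue $\hat\sigma^2$ on the remaining $\ul v_j$. It is thus the matrix (\ref{sol}) built from this basis, which proves (b).

By (a) and (b), it remains to decide when (\ref{sol}) depends on the basis. If $\lambda_P>\lambda_{P+1}$, the sum in (\ref{sol}) runs over whole eigenspaces of $R$, so it is a fixed combination of the orthogonal projections onto them. If $\lambda_P=\lambda_N$, then $\hat R=R$ for every basis. In the remaining case $\lambda_P=\lambda_{P+1}>\lambda_N$. Then $\lambda_P>\hat\sigma^2$, and exchanging $\ul u_P$ with $\ul u_{P+1}$ produces a different optimal covariance. This proves (c). \hfill$\square$

\end{document}
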